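\documentclass[twocolumn,amsmath,amssymb,aps,prl]{revtex4}
\newcommand{\nc}{\nu_{\mathrm{cond}}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Spike Correlations of Gaussian Threshold Neurons\\
from One Spike-Triggered Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short derivation of the spike correlation formulas of
Tchumatchenko \emph{et al.} The two threshold neurons have jointly
stationary Gaussian potentials with a common, twice continuously
differentiable correlation function and correlation strength $0\le r<1$.
We write their cross correlation as the firing rate of one neuron,
averaged over the trajectories on which the other fires at time zero. For
identical neurons this average gives the zero-lag correlation at every $r$
and, as $r\to1$ at fixed rate, a universal peak proportional to
$(1+x^2)^{-3/2}$ in the rescaled lag $x$. For any two rates it gives the
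correlation function to first order in $r$. With two more derivatives, it
also gives the shift of that function's peak to first order in the rate
difference.
\end{abstract}
\maketitle

Neurons that share part of their input tend to fire together, to a degree
that depends on their firing rates~\cite{Rocha}. This transfer of
correlations can be computed exactly when spikes are modeled as upward
level crossings of a Gaussian potential~\cite{Rice}. Tchumatchenko
\emph{et al.}~\cite{T} obtained explicit predictions for such a pair of
neurons by integrating a four-dimensional Gaussian density. Burak
\emph{et al.}~\cite{Burak} conditioned on both potentials, which leaves a
double integral over two correlated slopes, and linearized in the cross
correlation. Di Bernardino \emph{et al.}~\cite{DLT} expanded the
correlation function in a Hermite series. For a single process, the double
integral was recently evaluated in terms of Owen's $T$
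function~\cite{Rawat}. Weak correlations have also been treated by linear
response~\cite{TW,Badel}.

Here we show that one exact average, Eq.~\ref{master}, yields all four
results of Ref.~\cite{T} (its Eqs.~9--15): 1)~the zero-lag correlation of
identical neurons at any correlation strength, 2)~their universal peak in
the limit of strong correlation at fixed rate, 3)~the correlation function
to first order in the correlation strength, and 4)~its asymmetry for
unequal rates, with the peak shift to first order in the rate difference.
We assume two continuous derivatives of the input correlation function,
and more only for the peak shift and for the Taylor coefficients of the
peak. The average combines two classical tools, the crossing rate of a
signal in noise~\cite{CL} and Slepian's model of a process seen from a
crossing~\cite{Slepian}. Both are derived below in the form we need.

\emph{Framework--}
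Let $X=V_1/\sigma_{V_1}$ and $Y=V_2/\sigma_{V_2}$ be the normalized
membrane potentials. As in Ref.~\cite{T}, they are centered, jointly
stationary Gaussian processes with
\begin{align}
\langle X(0)X(\tau)\rangle&=\langle Y(0)Y(\tau)\rangle=c(\tau),\nonumber\\
\langle X(0)Y(\tau)\rangle&=r\,c(\tau),\qquad 0\le r<1 .
\end{align}
The even function $c$ is twice continuously differentiable, with $c(0)=1$
and $c''(0)=-1/\tau_s^2<0$. Dots denote mean-square derivatives. We set
$\tau_s=1$ in all derivations and restore it in the results. Then $X(t)$
and $\dot X(t)$ are independent standard normal variables.

Let $G$ be a standard normal variable with density $\phi$ and distribution
function $\Phi$, let $y^+=\max(y,0)$, and put
$\Psi(y)=\langle(y+G)^+\rangle$. Then
\begin{equation}
\Psi'=\Phi,\quad \Psi(0)=\phi(0),\quad 0\le\Psi(y)-y^+\le\phi(0).
\label{Psi}
\end{equation}
The two bounds follow from Jensen's inequality and from
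$(y+G)^+\le y^++G^+$.

\emph{Model spike statistics--}
Neuron $j$ fires when its normalized potential crosses
$e_j=\psi_0/\sigma_{V_j}$ from below, where $\psi_0$ is the threshold. Its
rate is $\nu_j=\int_0^\infty u\,\phi(e_j)\phi(u)\,du=\phi(e_j)\phi(0)$,
that is, $\nu_j=\tilde\nu\exp(-e_j^2/2)$ with $\tilde\nu=1/(2\pi\tau_s)$.
The conditional firing rate of Ref.~\cite{T} is defined by the Rice
integral
\begin{equation}
\nc(\tau)=\frac1{\sqrt{\nu_1\nu_2}}\int_0^\infty\!\!\!\int_0^\infty
\! uv\,p_\tau(e_1,u,e_2,v)\,du\,dv,
\label{def}
\end{equation}
where $p_\tau$ is the density of $(X(0),\dot X(0),Y(\tau),\dot Y(\tau))$.

We evaluate it by two regressions. With $\eps=\sqrt{1-r^2}$, write
\begin{align}
Y(t)&=rX(t)+\eps N(t),\label{reg1}\\
X(t)&=X(0)c(t)-\dot X(0)c'(t)+W(t).\label{reg2}
\end{align}
The process $N$ defined by Eq.~\ref{reg1} is uncorrelated with $X$, hence
independent of it, and has correlation function $c$. Since
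$\langle X(t)\dot X(0)\rangle=-c'(t)$, the process $W$ defined by
Eq.~\ref{reg2} is likewise independent of $(X(0),\dot X(0))$. Given $W$,
$X(0)=x$ and $\dot X(0)=u$, the path of $X$ is $U=xc-uc'+W$. The variables
$Y(\tau)$ and $\dot Y(\tau)$ are then independent and normal, with means
$rU(\tau)$ and $r\dot U(\tau)$ and variance $\eps^2$. Therefore
\begin{multline*}
p_\tau(x,u,y,v)=\frac{\phi(x)\phi(u)}{\eps^2}\\
\times\Big\langle\phi\Big(\frac{y-rU(\tau)}{\eps}\Big)
\phi\Big(\frac{v-r\dot U(\tau)}{\eps}\Big)\Big\rangle ,
\end{multline*}
averaged over $W$. Both sides are continuous, so this holds at every
point. We insert it in Eq.~\ref{def}, where the integrand is nonnegative.
The integral over $v$ produces $\Psi$. The weight
$u\,\phi(e_1)\phi(u)$ is $\nu_1$ times the Rayleigh density
$u\exp(-u^2/2)$, $u>0$. Letting $Z$ have this density and be independent
of $W$, we obtain
\begin{gather}
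\nc(\tau)=\sqrt{\frac{\nu_1}{\nu_2}}\,
\Big\langle\phi\Big(\frac{e_2-rU(\tau)}{\eps}\Big)
\Psi\Big(\frac{r\dot U(\tau)}{\eps}\Big)\Big\rangle,\label{master}\\
U(t)=e_1c(t)-Zc'(t)+W(t).\nonumber
\end{gather}
Here $U$ is the potential of neuron 1 around one of its spikes, and the
product $\phi\Psi$ is the rate at which neuron 2 fires in response. The law
of $U$ does not depend on $r$. As $W(0)=\dot W(0)=0$ and $\langle W\rangle=0$,
\begin{equation}
U(0)=e_1,\quad \dot U(0)=Z,\quad \langle U\rangle=e_1c-\kappa c',
\label{facts}
\end{equation}
where $\kappa=\langle Z\rangle=\sqrt{\pi/2}$. The covariances $c,c',c''$
are at most $1$ in modulus, and so are the variances of the regression
residuals $W(\tau),\dot W(\tau)$. Each moment of $U(\tau)$ and
$\dot U(\tau)$ is thus bounded in terms of $e_1$ alone.

\emph{Spike correlations--}
For identical neurons ($e_j=e$, $\nu_j=\nu$) and every $0\le r<1$,
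\begin{equation}
\nc(0)=\tilde\nu\Big(\frac{\nu}{\tilde\nu}\Big)^{R}
\Big[1+\frac{2r\arctan R^{-1/2}}{\sqrt{1-r^2}}\Big],
\label{zero}
\end{equation}
where $R=(1-r)/(1+r)$. Indeed, at $\tau=0$ Eq.~\ref{master} reads
$\nc(0)=\phi(e\sqrt R)\langle\Psi(aZ)\rangle$ with $a=r/\eps$. An
integration by parts gives
\[
\langle\Psi(aZ)\rangle
=\phi(0)\Big[1+2\pi a\int_0^\infty\!\phi(z)\Phi(az)\,dz\Big].
\]
The integral is the standard Gaussian measure of the wedge
$\{(z,w):z>0,\ w<az\}$. By rotational symmetry~\cite{Sheppard}, $2\pi$
times this measure is the opening angle of the wedge. Write
$r=\cos\alpha$ with $0<\alpha\le\pi/2$. Then $a=\cot\alpha$ and
$R^{-1/2}=\cot(\alpha/2)$, so the angle is
$\pi-\alpha=2\arctan R^{-1/2}$. Finally
$\phi(e\sqrt R)\phi(0)=\tilde\nu(\nu/\tilde\nu)^R$, which proves
Eq.~\ref{zero}.

\emph{Strong cross correlations--}
Let $\tau^*=\sqrt{2(1-r)}\,\tau_s$. For identical neurons with $e$ and $c$
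fixed,
\begin{equation}
\lim_{r\to1}\tau^*\nc(x\tau^*)=\tfrac12(1+x^2)^{-3/2},
\label{strong}
\end{equation}
uniformly for bounded $x$. To see this, write Eq.~\ref{master} as
$\eps\,\nc(x\tau^*)=\langle\phi(A)\,\eps\Psi(D)\rangle$ with
\[
A=e\sqrt R-r\,\frac{U(x\tau^*)-e}{\eps},\qquad
D=\frac{r\dot U(x\tau^*)}{\eps}.
\]
As $r\to1$ we have $R\to0$, $\tau^*\to0$ and $\tau^*/\eps\to1$. Since $U$ is
continuously differentiable in mean square, Eqs.~\ref{facts} and~\ref{Psi}
give $A\to-xZ$ and $\eps\Psi(D)\to Z$ in mean square, uniformly for bounded
$x$. The function $\phi$ is bounded and Lipschitz, so by the
Cauchy--Schwarz inequality the average tends to
\[
\langle Z\phi(xZ)\rangle=\int_0^\infty\! z^2\phi\big(z\sqrt{1+x^2}\big)dz
=\tfrac12(1+x^2)^{-3/2}.
\]
This proves Eq.~\ref{strong}.

The limit contains neither the rate nor the shape of $c$. It is the
density of $G/Z$ for independent $G$ and $Z$, that is, of a Gaussian
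voltage offset divided by the speed at threshold. The same law is known
for the velocities of zeros of random waves~\cite{LH}. Its value at $x=0$
gives $\nc(0)\sim1/(2\sqrt2\sqrt{1-r}\,\tau_s)$, and its expansion
\begin{equation}
\tfrac12\big(1-\tfrac32x^2+\tfrac{15}{8}x^4\big)+O(x^6)
\label{taylor}
\end{equation}
is the peak shape reported in Ref.~\cite{T}.

If $c$ is infinitely differentiable, the Taylor coefficients of
$\tau^*\nc(x\tau^*)$ themselves converge to those in Eq.~\ref{taylor}.
In that case $\eps\Psi(D)$ and all $x$-derivatives of $A$ and $D$ of
positive order have bounded moments as $r\to1$, because each
differentiation brings a factor $\tau^*\sim\eps$. Also, $\phi$, $\Psi'$ and
all their derivatives are bounded. By the chain rule and H\"older's
inequality, each derivative of $\langle\phi(A)\,\eps\Psi(D)\rangle$ stays
bounded. The Arzel\`a--Ascoli theorem then extends the convergence in
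Eq.~\ref{strong} to all derivatives.

\emph{Low correlation strength--}
For any two rates, as $r\to0$ and uniformly in $\tau$,
\begin{gather}
\nc(\tau)=\sqrt{\nu_1\nu_2}+rg(\tau)+O(r^2),\label{weak}\\
g=\sqrt{\nu_1\nu_2}\,(e_2+\kappa\tau_s\partial_\tau)
(e_1-\kappa\tau_s\partial_\tau)\,c.\label{g}
\end{gather}
For the proof, regard the product $\phi\Psi$ in Eq.~\ref{master} as a
function $F(r)$. At $r=0$ we have $\eps=1$ and $d\eps/dr=0$. Using
$\phi'(e_2)=-e_2\phi(e_2)$ and $\Psi'(0)/\Psi(0)=\kappa$, we find
\[
F(0)=\nu_2,\qquad F'(0)=\nu_2\,(e_2U+\kappa\dot U).
\]
For $r\le1/2$, $|F''(r)|$ is at most a constant times
$(1+|U|+|\dot U|)^3$, which has bounded mean. Averaging Taylor's formula
and inserting $\langle U\rangle$ from Eq.~\ref{facts} proves
Eqs.~\ref{weak} and~\ref{g}. The error constant depends only on $e_1,e_2$.

For identical neurons $e^2=|2\log(\nu/\tilde\nu)|$, and Eq.~\ref{g} becomes
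\begin{align}
g(\tau)&=\nu\big[\,|2\log(\nu/\tilde\nu)|\,c(\tau)
-\tfrac\pi2\tau_s^2c''(\tau)\big],\\
g(0)&=\nu\big[\,|2\log(\nu/\tilde\nu)|+\tfrac\pi2\big].
\end{align}
Differentiating in $\nu$ shows that $g(0)$ is largest at
$\nu=\tilde\nu\exp(\pi/4-1)$, where it equals $2\nu$.

Ref.~\cite{T} gives the range of the linear formula as $rc(\tau)\ll1$,
which includes large lags at any $r$. A rescaling covers this case. Let
$m\le1$ be the operator norm of
\[
M=\begin{pmatrix}c(\tau)&c'(\tau)\\-c'(\tau)&-c''(\tau)\end{pmatrix},
\]
the cross covariance of the pairs $(X(0),\dot X(0))$ and
$(X(\tau),\dot X(\tau))$. Both $p_\tau$ and $rg(\tau)$ depend on $r$ and
$\tau$ only through $rM$. At fixed $\tau$, our derivation used only that
these are jointly Gaussian standard pairs with cross covariance $M$, and
any matrix of norm at most $1$ can occur in this role. We may therefore
replace $(r,M)$ by $(rm,M/m)$. The error in Eq.~\ref{weak} is thus
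$O(r^2m^2)$ whenever $rm\le1/2$, and it vanishes if $m=0$. Smallness of
$rc$ alone is not enough. For $c=\cos\tau$, $\tau=\pi/2$ and identical
neurons with $e\ge0$, we have $c=g=0$, $U=Z$ and $\dot U=-e$, so
Eq.~\ref{master} tends to $0$ rather than $\nu$ as $r\to1$.

\emph{Rate asymmetry--}
With $\Delta=\sqrt{\pi/2}\,(e_2-e_1)$, multiplying out Eq.~\ref{g} gives
\begin{equation}
g=\sqrt{\nu_1\nu_2}\,\big[e_1e_2\,c-\tfrac\pi2\tau_s^2c''
-\Delta\tau_sc'\big].
\label{asym}
\end{equation}
The last term is odd in $\tau$ and displaces the central peak. Suppose that
$c$ has four continuous derivatives. Then $h=g/\sqrt{\nu_1\nu_2}$ has
$h'(0)=\Delta$ and $h''(0)=-B$, where $B=e_1e_2+\frac\pi2c^{(4)}(0)$. This
is positive, since $e_1e_2\ge0$ and
$c^{(4)}(0)=\langle\ddot X^2\rangle\ge\langle X\ddot X\rangle^2=1$. The
quadratic Taylor polynomial of $g$ therefore has its maximum at
\begin{equation}
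\tau_{\mathrm{Peak}}
=\frac{\tau_s\Delta}{e_1e_2+\frac\pi2\tau_s^4c^{(4)}(0)},
\label{peak}
\end{equation}
which is the peak position of Ref.~\cite{T}.

To locate the actual peak, fix $e_1$ and let $\Delta\to0$. On a fixed small
interval around $0$ we have $h''\le-B/2$, so $h$ has a unique maximum there,
at some $\tau_0=O(\Delta)$. By the mean value theorem,
$\Delta=-h''(\theta)\tau_0$ with $|\theta|\le|\tau_0|$. Hence
$\tau_0=\tau_{\mathrm{Peak}}+o(\Delta)$. If $c$ has six continuous
derivatives, then $h''(\theta)=-B+O(\Delta^2)$ and the error is
$O(\Delta^3)$. This correction is really present: $c=\cos\tau$ gives
$\tau_0=\arctan(\Delta/B)$. Because Eq.~\ref{weak} is uniform in $\tau$, the
maximizers of $\nc$ on the interval tend to $\tau_0$ as $r\to0$. For
$\psi_0>0$ and $\Delta>0$, neuron 2 has the lower rate and $\tau_0>0$, so
the faster neuron leads.

\emph{Discussion--}
The predictions derived here are those of Ref.~\cite{T}, and our
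contribution is the route to them. Conditioning on both
potentials~\cite{Burak,Rawat} leaves two correlated slopes, whose
conditional law changes with $r$ and $\tau$. Conditioning on one spike
leaves a process that does not involve $r$, and the private noise of the
other neuron integrates out exactly. No covariance matrix has to be
inverted, and neither a quadrant integral nor a Hermite series has to be
evaluated. Equation~\ref{zero} uses the value and slope of $U$ at the
spike, Eq.~\ref{strong} its tangent line, and Eq.~\ref{asym} its mean. The
last step is close to earlier work: the two-term form of the
spike-triggered mean appears in Ref.~\cite{Burak}, and weak correlations
were linked to linear response in Refs.~\cite{TW,Badel}.
Equation~\ref{master} keeps the whole response and the whole
spike-triggered law, so it also reaches the strongly correlated regime.

Three statements of Ref.~\cite{T} are approximations, and we have proved
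them in the following precise sense. The peak shape is the leading term as
$r\to1$ at fixed rate. The condition for the linear formula involves $c'$
and $c''$ as well as $c$. The peak position is exact for the quadratic
approximation of $g$, and correct to first order in $\Delta$ for $g$ itself.

\end{document}
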